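\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Composition in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the Composition Theorem of Galichon and
Henry, on which their dilation method for partially identified models
rests. The theorem asserts that a certain joint distribution exists. We
write down its distribution function and verify the formula by exchanging
two sets for their union and intersection. The proof uses no duality,
conditional distributions, weak convergence or integration. It covers all
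dimensions and error levels and requires no regularity of the dilation.
\end{abstract}

\maketitle

\noindent{\scriptsize JEL Classification: C15, C31.\\
Keywords: Partial identification, Composition Theorem, coupling,
Fr\'echet bounds.}

\section*{Introduction}

Inference in an incomplete model often depends on two loose links. Economic
theory confines the outcome $Y$ to a set $G(U)$ determined by a latent
variable $U$. Measurement or sampling then replaces the outcome with a proxy
$Z$, which lies in a set $J(Y)$ except with probability at most $\beta$. The
Composition Theorem of \citet{GH} says that the outcome can be eliminated:
there are versions of $U$ and $Z$ with $Z\in J\circ G(U)$, again except with
probability at most $\beta$. The difficulty is that the two links are
supplied by separate joint distributions, which have only the distribution
of the outcome in common.

The proof in \citet{GH}, which they credit to Alexei Onatski, applies
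transport duality for zero-one costs three times. The most direct known
alternative is to join the two distributions with the \emph{gluing lemma}
\citep{Vorobev,BP} and add the failure probabilities, as is routine for
approximate couplings (see for instance Lemma~C.1 of \citealp{GLW}). However,
the gluing lemma for random vectors is itself a special case of the
Composition Theorem, so quoting it only moves the work elsewhere. That work
is usually done by disintegration of measures, and otherwise by the
Hahn--Banach theorem or a weak compactness argument.

This note replaces all of these tools with a formula. For scalar pairs
$(U,Y)$ and $(Y',Z)$, with $Y$ and $Y'$ equally distributed, the function
\[
H(u,y,z)=\inf_{B\text{ Borel}}\big\{\PP(U\le u,\,Y\le y,\,Y\in B)
+\PP(Z\le z,\,Y'\le y,\,Y'\notin B)\big\}
\]
is the distribution function of a triple that contains a copy of each pair.
Three short checks establish this, and vectors reduce to scalars by
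interleaving digits.

The distribution so obtained is known. It is the upper Fr\'echet bound for
overlapping marginals, which goes back to \citet{DallAglio} and
\citet[Proposition~7]{Ruschendorf} and is ordinarily constructed by
integrating conditional distribution functions; see Theorem~5.1 of
\citet{DKQ}. The infimum is the textbook expression for the greatest lower
bound of two measures, and the exchange of sets is a standard device in
submodular minimization \citep{Topkis}. Our contribution is to notice that,
once the bound is written in this way, the exchange proves existence directly
and conditioning is never needed. We know of no earlier proof along these
lines.

Section~\ref{sec:composition} states and proves the Composition Theorem.
Section~\ref{sec:sampling} deduces the validity of confidence regions based
on dilations. Section~\ref{sec:comparison} compares the argument with the
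other available proofs, and a short conclusion follows.

\section{Dilations and the Composition Theorem}\label{sec:composition}

The framework is that of \citet{GH}. Latent and observable variables take
values in Borel sets $\mathcal U\subseteq\R^{d_u}$ and
$\mathcal Y\subseteq\R^{d_y}$.\footnote{Measurability of the two domains is
tacit in \citet{GH}, and the theorem is false for arbitrary subsets. Let
$\mathcal Y=[0,1]$, and let $\mathcal U\subset\mathcal Y$ and its complement
both have outer Lebesgue measure one. In the notation below, take $U=Y$
uniform on $\mathcal U$, $Y'$ uniform on its complement, $Z=0$,
$G(u)=\{u\}$ and $J(y)=\{1_{\mathcal U}(y)\}$. Then $Z\in J(Y')$ surely, but
$J\circ G\equiv\{1\}$.} We write $X\sim\mu$ when $X$ has distribution $\mu$,
and $\PP$ for the probability on whichever space carries the variables at
hand. Their Assumptions~1 to~3 are collected in the following.

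\begin{assumption}[Structure]\label{as:structure}
For a given parameter value $\theta\in\Theta$, there are random vectors
$Y\sim P$ and $U\sim\nu(\cdot\vert\theta)$ with $Y\in G(U\vert\theta)$ almost
surely. The correspondence
$G(\cdot\vert\theta):\mathcal U\rightrightarrows\mathcal Y$ has nonempty
closed values, and $\{u:G(u\vert\theta)\cap A\ne\varnothing\}$ is measurable
for every open $A\subseteq\mathcal Y$.
\end{assumption}

The value of $\theta$ is fixed in this section and dropped from the notation.
The next condition is their Assumption~4. It ties $P$ to a known distribution
$Q$ on $\mathcal Y$.

\begin{assumption}[Dilation]\label{as:dilation}
For a correspondence $J:\mathcal Y\rightrightarrows\mathcal Y$ and a level
$\beta\in[0,1)$, there are random vectors $Y'\sim P$ and $Z\sim Q$ with
$\PP(Z\notin J(Y'))\le\beta$.
\end{assumption}

As usual, $J\circ G(u)$ is the union of the sets $J(y)$ over $y\in G(u)$.

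\begin{theorem}[Composition Theorem]\label{thm:composition}
If Assumptions~\ref{as:structure} and~\ref{as:dilation} hold, then
$\PP(\tilde Z\notin J\circ G(\tilde U))\le\beta$ for some pair of random
vectors $\tilde U\sim\nu$ and $\tilde Z\sim Q$.
\end{theorem}

Beyond the definition of a probability measure, we use two basic facts about
measures on $\R^k$ \citep[Theorems~12.5 and~12.3]{Billingsley}.
\begin{itemize}
\item[(F1)] A function on $\R^k$ is the distribution function of a unique
probability measure if it is continuous from above, has nonnegative
increments over rectangles, tends to $0$ when any argument tends to
$-\infty$, and tends to $1$ when all arguments tend to $+\infty$.
\item[(F2)] The probability of a Borel set is the supremum of the
probabilities of its compact subsets.
\end{itemize}
The second is needed only when the graph of $J$ or of $J\circ G$ is not
Borel.

Suppose first that $U$, $Y$, $Y'$ and $Z$ are scalar. For Borel
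$B\subseteq\R$, put
\[
a_u(B)=\PP(U\le u,\,Y\in B),\qquad b_z(B)=\PP(Z\le z,\,Y'\in B).
\]
These measures increase with $u$ and $z$, from $a_{-\infty}=b_{-\infty}=0$ to
$a_\infty=b_\infty=P$. For an interval $I\subseteq\R$, let
\begin{equation}\label{eq:m}
m_I(u,z)=\inf\{a_u(B)+b_z(I\setminus B):\;B\subseteq I\text{ Borel}\}.
\end{equation}

\begin{proposition}[Joint distribution]\label{prop:joint}
Let $(U,Y)$ and $(Y',Z)$ be any pairs of real random variables with $Y\sim P$
and $Y'\sim P$. Then $H(u,y,z)=m_{(-\infty,y]}(u,z)$ is a distribution
function on $\R^3$. Under $H$, the first two coordinates are distributed as
$(U,Y)$ and the last two as $(Y',Z)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
We allow the arguments of $H$ to be infinite, reading $(-\infty,\infty]$ as
$\R$. Throughout, $u\le u'$, $y\le y'$ and $z\le z'$.

\smallskip\noindent\emph{Marginals.} Since $a_u\le b_\infty$, the choice
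$B=I$ is optimal in \eqref{eq:m} when $z=\infty$. Likewise $B=\varnothing$ is
optimal when $u=\infty$. Hence
\[
H(u,y,\infty)=\PP(U\le u,\,Y\le y),\qquad
H(\infty,y,z)=\PP(Y'\le y,\,Z\le z).
\]
The same two choices show that $H=0$ when any argument is $-\infty$.

\smallskip\noindent\emph{Rectangles.} Let $I=(y,y']$. The parts of $B$ in
$(-\infty,y]$ and in $I$ can be chosen separately, so
\begin{equation}\label{eq:additive}
H(u,y',z)-H(u,y,z)=m_I(u,z).
\end{equation}
For Borel sets $B,C\subseteq I$, with complements taken in $I$, we have
\begin{align*}
a_u(B\cup C)+a_{u'}(B\cap C)&\le a_u(B)+a_{u'}(C),\\
b_{z'}\big((B\cup C)^c\big)+b_z\big((B\cap C)^c\big)
&\le b_z(B^c)+b_{z'}(C^c),
\end{align*}
because the right sides exceed the left by $(a_{u'}-a_u)(C\setminus B)$ and
$(b_{z'}-b_z)(B\setminus C)$. Add the two lines column by column and take the
infimum over $B$ and $C$ to get
\[
m_I(u,z')+m_I(u',z)\le m_I(u,z)+m_I(u',z').
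\]
By \eqref{eq:additive}, this says that the increment of $H$ over
$(u,u']\times(y,y']\times(z,z']$ is nonnegative.

\smallskip\noindent\emph{Continuity.} Raising $u$ to $u'$ raises every sum in
\eqref{eq:m} by an amount between $0$ and $\PP(u<U\le u')$, and similarly for
$z$. The difference \eqref{eq:additive} lies between $0$ and $P(I)$. Thus
\begin{align*}
0&\le H(u',y',z')-H(u,y,z)\\
&\le\PP(u<U\le u')+\PP(y<Y\le y')+\PP(z<Z\le z').
\end{align*}
So $H$ is continuous from above, and its limits at $\pm\infty$ are the values
found in the first step. The result follows from (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
In each dimension $d$, interleaving decimal digits gives a Borel map
$e:\R^d\to\R$ with a Borel left inverse $r$.\footnote{Identify $\R$ with
$(0,1)$ by a homeomorphism, and use expansions that do not end in nines. The
interleaved expansion does not end in nines either, so separating its digits
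recovers the original point. Let $r$ be this separation, set equal to a fixed
point of $(0,1)^d$ whenever the result falls outside $(0,1)^d$.} Apply
Proposition~\ref{prop:joint} to $(e(U),e(Y))$ and $(e(Y'),e(Z))$, and decode
each of the three coordinates with $r$. This yields a probability $\gamma$ on
$S=\mathcal U\times\mathcal Y\times\mathcal Y$ whose coordinates
$(\tilde U,\tilde Y,\tilde Z)$ are such that $(\tilde U,\tilde Y)$ is
distributed as $(U,Y)$ and $(\tilde Y,\tilde Z)$ as $(Y',Z)$.

The set $\Gamma=\{\tilde Y\in G(\tilde U)\}$ is Borel\footnote{Since $G$ has
closed values, the complement of its graph is the union of the sets
$\{u:G(u)\cap A=\varnothing\}\times A$ over a countable base of open sets
$A$. If $G$ is measurable only for the completion of $\nu$, first remove from
$\Gamma$ a Borel $\nu$-null set of values of $u$ outside which these
countably many sets are Borel.} and has probability one. The set
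$N=\{\tilde Z\notin J\circ G(\tilde U)\}$ satisfies
\begin{equation}\label{eq:inclusion}
N\cap\Gamma\subseteq\{\tilde Z\notin J(\tilde Y)\}.
\end{equation}
If $J$ and $J\circ G$ have Borel graphs, then
$\gamma(N)\le\PP(Z\notin J(Y'))\le\beta$ and we are done.

For an arbitrary $J$, only measurability remains to be settled. Let $N_0$ be
a Borel subset of $N$ of largest probability (the union of a maximizing
sequence). By \eqref{eq:inclusion}, a compact set $K\subseteq N_0\cap\Gamma$
projects onto a compact set $K'$ of pairs $(y,z)$ with $z\notin J(y)$. Hence
$\gamma(K)\le\PP((Y',Z)\in K')\le\beta$, and $\gamma(N_0)\le\beta$ by (F2).
Now delete $N\setminus N_0$ from $S$ and call the remainder $S_0$. Every
Borel subset of the deleted set is null by maximality, so
$A\cap S_0\mapsto\gamma(A)$, for $A$ Borel, is a well defined probability on
$S_0$ (this is the familiar restriction to a thick subset,
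\citealp[\S17]{Halmos}). On $S_0$ the coordinates keep their distributions,
and $\{\tilde Z\notin J\circ G(\tilde U)\}$ is the event $N_0$.
\end{proof}

To see what the formula does, take a scalar outcome with finitely many
values. The best set $B$ in \eqref{eq:m} assigns each value to the smaller of
the two measures, so that
\[
H(u,y,z)=\sum_{t\le y}\min\big\{\PP(U\le u,\,Y=t),\;
\PP(Z\le z,\,Y'=t)\big\}.
\]
Among individuals with the same outcome, $U$ and $Z$ are therefore matched by
rank. When the outcome is continuous, each such group has probability zero,
which is why the usual construction calls for conditional distributions.
Formula \eqref{eq:m} involves only sets of outcomes, and it applies without
change.

\section{Composition and sampling uncertainty}\label{sec:sampling}

The second theorem of \citet{GH} follows by taking for $Q$ the empirical
distribution $P_n$ of a sample of size $n$ from $P$. We restore the parameter
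and suppose that every $G(\cdot\vert\theta)$ is measurable with nonempty
closed values.

\begin{definition}[Identified set and confidence region]
The identified set $\Theta_I$ consists of the values of $\theta$ for which
Assumption~\ref{as:structure} holds. Given a correspondence $J_n^\alpha$
computed from the sample, $\Theta_n^\alpha$ consists of the values of
$\theta$ for which $\tilde Z\in J_n^\alpha\circ G(\tilde U\vert\theta)$
almost surely, for some $\tilde Z\sim P_n$ and
$\tilde U\sim\nu(\cdot\vert\theta)$.
\end{definition}

\begin{assumption}[Sample dilation]\label{as:sample}
For all samples in an event $E_n$ of probability $1-\alpha_n$, where
$\limsup_n\alpha_n\le\alpha$, Assumption~\ref{as:dilation} holds with
$Q=P_n$, $J=J_n^\alpha$ and $\beta=0$.\footnote{This is the condition as
described in the introduction of \citet{GH}. Their Assumption~6 prints the
two variables in the opposite order, which makes no difference for balls of
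constant radius.}
\end{assumption}

\begin{theorem}[Coverage]\label{thm:coverage}
Under Assumption~\ref{as:sample}, the inclusion
$\Theta_I\subseteq\Theta_n^\alpha$ holds on $E_n$, hence with asymptotic
probability at least $1-\alpha$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Fix a sample in $E_n$ and apply Theorem~\ref{thm:composition} with $\beta=0$
to each $\theta\in\Theta_I$.
\end{proof}

\section{Comparison with other proofs}\label{sec:comparison}

We first justify the claim that an appeal to the gluing lemma assumes the
substance of the theorem.

\begin{proposition}[Gluing as a special case]\label{prop:gluing}
Let $(V,W)$ and $(W',X)$ take values in $\R^p\times\R^q$ and $\R^q\times\R^s$,
with $W$ and $W'$ equally distributed. The existence of copies of the two
pairs on one probability space, with $W=W'$ almost surely, is an instance of
Theorem~\ref{thm:composition}.
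\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:gluing}]
Take $U=(V,W)$, $Y=(W,0)$, $Y'=(W',0)$ and $Z=(W',X)$, with
$G(v,w)=\{(w,0)\}$, $J(w,x)=\{w\}\times\R^s$ and $\beta=0$. Both assumptions
hold, and $J\circ G(v,w)=\{w\}\times\R^s$.
\end{proof}

Every complete proof of Theorem~\ref{thm:composition} thus proves the gluing
lemma for random vectors, and the proofs differ in how they produce the joint
distribution. We know of four other routes; the first three are discussed for
Wasserstein distances by \citet{Golse}.

\begin{itemize}
\item \emph{Duality} \citep{GH}. One needs the absence of a duality gap, and
attainment of the primal minimum, for the cost $1\{z\notin J\circ G(u)\}$.
Under the stated assumptions this cost need not be lower semicontinuous, or
even Borel.
\item \emph{Disintegration} \citep[Lemma~7.6]{Villani}. One takes
Radon--Nikodym derivatives, chooses versions that form a distribution for
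each outcome, and integrates the product of two such kernels.
\item \emph{Extension of a functional} \citep[Exercise~7.9]{Villani}. One
applies the Hahn--Banach and Riesz representation theorems on a compact
space.
\item \emph{Approximation}. One couples the two pairs independently within
each cell of a grid, refines the grid, extracts a weak limit by the theorem
of Helly or Prokhorov, and identifies its marginals.
\end{itemize}

Each of these is brief once its main tool is granted, so the gain here lies
in the argument as a whole. In particular, the textbook constructions of
conditional distributions and of weak limits both end with an appeal to (F1),
after a passage through the Radon--Nikodym theorem or a diagonal extraction
\citep[Sections~33, 25 and~29]{Billingsley}. Proposition~\ref{prop:joint}
reaches (F1) directly, with inequalities that use only finite additivity. The
last paragraph of the proof of Theorem~\ref{thm:composition} is not a cost of
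the method: any proof must deal with measurability if $J$ is left
unrestricted.

\section*{Conclusion}

The joint distribution behind the Composition Theorem can be written directly
in terms of the two distributions in its hypotheses. Two choices of a set
give its marginals, one exchange of sets shows that it is nonnegative, and
one bound gives its continuity. The theorem, and the coverage of confidence
regions based on dilations, then follow from an inclusion of events.

\end{document}
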